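# Sparsity without Redundancy: Only Groups of Odd Size Need a Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spred* method turns a group $L_1$ penalty into weight decay by adding one parameter per group, and it creates no spurious local minima for any loss. We determine how many extra parameters this guarantee requires. Over all smooth reparametrizations, including those that share parameters between groups, the minimum is exactly the number of groups of odd size. For a group of even size, we give a closed-form analytic reparametrization with no extra parameter. For odd sizes, the obstruction is the degree of a map between spheres. We also find the exact cost of preserving only global minima and of preserving strict saddles as well, and we extend all three counts to every power of the group norm.

## 1 Introduction

A sparsity penalty is not differentiable at the sparse points. Ziyin and Wang (2023) remove this difficulty by writing each group of weights as a scalar gate times a vector and applying weight decay to both. They call the principle "sparsity by redundancy." For a general nonconvex loss, they show that global and local minima are preserved, and in the unstructured case they also compare the saddles.

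How much of the redundancy is needed? The gate adds one parameter to every group, which doubles the model when the groups are single weights. A different map might share a few parameters among all groups, or use no extra parameter at all.

We answer this question exactly. The optimal cost is additive over groups, and the cost of one group is as follows.

| Guarantee | size 1 | size 2 | odd size $\ge3$ | even size $\ge4$ |
|---|---|---|---|---|
| Global minima are preserved | 1 | 0 | 0 | 0 |
| Local minima are also preserved | 1 | 0 | 1 | 0 |
| Strict saddles also stay strict | 1 | 0 | 1 | 1 |

The main contribution is the middle row. A group of four weights needs no gate, while a group of three does, and two groups of three cannot share one.

## 2 Related Works

**Redundant Parametrization.** The link between products of parameters and the $L_1$ penalty goes back to Grandvalet (1998). Its landscape was studied by Hoff (2017) for linear models, by Poon and Peyré (2021) for convex losses, and by Ziyin and Wang (2023) for general losses. Kolb et al. (2023) give a general criterion for matching local minima, along with constructions that use various amounts of overparametrization. Kolb et al. (2025) obtain the penalty $\sum_j\|V_j\|^{2/D}$ with $D-1$ gates per group. Power maps, as in Schwarz et al. (2021), add no parameters. However, the power map for the group lasso is $\theta\mapsto\|\theta\|\theta$, which is not twice differentiable at the sparse point. These works analyze particular constructions, and to our knowledge none determines the least possible number of parameters.

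**Landscapes of Smooth Lifts.** Levin et al. (2024) show that a parametrization preserves local minima for all costs exactly when it is open. Our Lemma 4 adapts their necessity statement to weight decay. The structure of smooth open maps between manifolds of equal dimension is due to Church (1962). Our Lemma 6 follows that circle of ideas, but applies to a map that is known to be open only on a closed subset.

**Quadratic Maps.** The map $R$ below is classical. It corresponds to the usual $d\times d$ linear matrix inequality for the Euclidean ball (see Kummer, 2016). For single weights, the bound in Theorem 1 also follows from the standard fact that a matrix inequality for a cube has size at least its number of facets, and we claim no novelty for that case. Theorem 3 uses the known observation that the fibers of a quadratic map between spheres are great spheres (Yiu, 1986).

## 3 Algorithm and Theory

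This section states the results and the resulting algorithm. The proofs are in Appendix A.

### 3.1 The Cost of a Benign Landscape

Let $V=(V_1,\dots,V_m)$ with $V_j\in\mathbb R^{d_j}$, and let $d=\sum_jd_j$. All norms are Euclidean, and smooth means $C^\infty$. Put $\Omega(V)=\sum_j\|V_j\|$. For a smooth map $\varphi:\mathbb R^n\to\mathbb R^d$, we compare

$$L_\Omega(V)=L(V)+\kappa\,\Omega(V),\qquad L_\varphi(\theta)=L(\varphi(\theta))+\kappa\|\theta\|^2 .$$

Rescaling $L$ lets us take $\kappa=1$. The **redundancy** of $\varphi$ is $n-d$. We do not assume that $\varphi$ is polynomial, homogeneous, or separable across groups.

A local minimum of $L_\varphi$ is *spurious* if its image is not a local minimum of $L_\Omega$. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. We call $\varphi$

- **exact** if $\min\{\|\theta\|^2:\varphi(\theta)=V\}=\Omega(V)$ for every $V$;
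- **faithful** if it is exact and no smooth $L$ gives a spurious local minimum;
- **saddle-preserving** if it is faithful and, for every smooth $L$, each second-order stationary point $\theta$ of $L_\varphi$ maps to a second-order stationary point of $L_\Omega$ restricted to the groups that are nonzero in $\varphi(\theta)$.

We call $\theta$ *balanced* if $\|\theta\|^2=\Omega(\varphi(\theta))$. For an exact map, the global minima of $L_\varphi$ are the balanced preimages of the global minima of $L_\Omega$.

Two quadratic maps for a single group will be used:

$$G(u,W)=2uW,\qquad R(x,y)=(x^2-\|y\|^2,\ 2xy),\qquad u,x\in\mathbb R .$$

The map $G$ is the *spred* gate, rescaled by a constant. The map $R$ has no redundancy and is used for groups of size at least two.

**Theorem 1.** *The least redundancy of an exact map is $\#\{j:d_j=1\}$. This is also the least redundancy of a smooth map for which no smooth convex loss gives a spurious local minimum. Every map with the latter property is exact.*

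The word "exact" could therefore be dropped from the definition of a faithful map. Allowing nonconvex losses raises the count, because $R$ is not faithful in dimension three or more.

For a group of even size $2s$, there is a repair. Write $\theta=(z,w)\in\mathbb C\times\mathbb C^{s-1}$ and define

$$\Psi(z,w)=\frac{\big(z^2-\|w\|^2,\ \ (2\operatorname{Re}z+i\|\theta\|^2)\,w\big)}{\sqrt{1+\|w\|^2}} .\tag{1}$$

This is a real-analytic map from $\mathbb R^{2s}$ to itself. For $s=1$ it is $z\mapsto z^2$. Let $\Phi$ use $\Psi$ on every even group and $G$ on every odd group.

**Theorem 2.** *The least redundancy of a faithful map is $\#\{j:d_j\text{ is odd}\}$. It is attained by $\Phi$, which has the following properties.*

1. *For every function $L$, a point $\theta$ is a local minimum of $L_\Phi$ if and only if it is balanced and $\Phi(\theta)$ is a local minimum of $L_\Omega$.*
2. *For every $C^2$ function $L$, each second-order stationary point of $L_\Phi$ maps to a point $V$ with $0\in\nabla L(V)+\partial\Omega(V)$.*

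Parity enters as follows. Near the origin, an exact map is quadratic to leading order. If a group has no spare parameter, the quadratic term gives a self-map of $S^{d_j-1}$ that identifies antipodal points. For odd $d_j$ such a map has degree zero, whereas the absence of spurious minima forces a nonzero degree. For even $d_j$, the map $R$ has degree two and fails only because it collapses the equator to a point. The term $i\|\theta\|^2w$ in (1) undoes the collapse.

For $s\ge2$, the differential of $\Psi$ is still singular on the codimension-two set $z=0$. A strict saddle lying in the image of that set can become degenerate. The next theorem shows that this is unavoidable, and also that no polynomial can replace (1).

**Theorem 3.** *The least redundancy of a saddle-preserving map is $\#\{j:d_j\ne2\}$. The least redundancy of a faithful polynomial map is the same number.*

So *spred* is optimal for the strongest guarantee precisely when there are no groups of size two.

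Finally, replace $\Omega$ in all definitions by $\Omega_q(V)=\sum_j\|V_j\|^q$.

**Theorem 4.** *Let $q>0$ and $D=2/q$.*

1. *If $D$ is not an integer, no smooth exact map exists.*
2. *If $D$ is odd, the least redundancy is zero for each of the three guarantees.*
3. *If $D$ is even, the least redundancies of exact, faithful and saddle-preserving maps are $\#\{j:d_j=1\}$, $\#\{j:d_j\text{ odd}\}$ and $\#\{j:d_j\neq2\}$, respectively.*

> **Algorithm 1: group sparsity with the least faithful redundancy**
>
> **Input:** loss $L$, group sizes $d_j$, penalty strength $\kappa$.
>
> For even $d_j$, initialize $\theta_j\in\mathbb R^{d_j}$ and set $V_j=\Psi(\theta_j)$.
>
> For odd $d_j$, initialize $\theta_j\in\mathbb R^{d_j+1}$ and set $V_j=G(\theta_j)$.
>
> Minimize $L(V)+\kappa\|\theta\|^2$ over $\theta$ with a gradient method.
>
> **Output:** $V=\Phi(\theta)$.

*Practical remarks.* Evaluating (1) takes linear time. When all groups are even, every point is balanced, so $L_\Phi=L_\Omega\circ\Phi$ identically. Any step that lowers the training objective then lowers the group lasso objective by the same amount.

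### 3.2 Examples

**Example 1** (weights and filters). Unstructured sparsity needs $2d$ parameters under each guarantee. A $3\times3$ convolutional filter with an even number of input channels is an even group, so it has a faithful parametrization with no gate.

**Example 2** (a spurious minimum). Take one group of size three and $\varphi=R$. Choose a smooth $L$ such that, near $(-1,0,0)$,

$$L_\Omega(v)=(v_1+1)^2+v_2^2-v_3^2 .$$

This point is a strict saddle. Near its preimage $(x,y_1,y_2)=(0,1,0)$,

$$L_R=(x^2-\|y\|^2+1)^2+4x^2(y_1^2-y_2^2)\ge0,$$

so the preimage is a local minimum. By Theorem 2, every smooth map $\mathbb R^3\to\mathbb R^3$ has a spurious minimum for some smooth loss.

## 4 Discussion

The gate has three separate roles. For a single weight, it makes both signs available. For a larger odd group, it removes a topological obstruction to preserving local minima. For an even group of size at least four, it is needed only to keep every strict saddle strict.

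Our lower bounds concern smooth maps and worst-case losses. They do not say that spurious minima are common. We have not tested Algorithm 1 numerically and make no claim about its speed. It remains open how far the smoothness assumption can be lowered, and whether any other kind of norm has a faithful parametrization without redundancy.

## A Proof

We write $f'$ for the differential of $f$. Lemmas 1, 4 and 5, and the lower bounds for the three guarantees, are proved for $\Omega_q$ with $q=2/D$ and $D$ even. The case $D=2$ is the one needed in Theorems 1–3. The constructions take $q=1$ until Section A.4.

### A.1 Proof of Theorem 1

Let $\varphi$ be exact. Then $\|\varphi_j(\theta)\|\le\|\theta\|^D$, so all derivatives of order less than $D$ vanish at $0$. By Taylor's formula,

$$\varphi^r(\theta)=r^{-D}\varphi(r\theta)$$

extends smoothly in $(r,\theta)$ to $r=0$. There it equals a homogeneous polynomial map $Q$ of degree $D$. For $r\ge0$, exactness and continuity give

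$$\Delta_j^r(\theta):=\|\theta\|^2-\|\varphi^r_j(\theta)\|^q\ \ge\ \sum_{l\ne j}\|\varphi^r_l(\theta)\|^q\ \ge\ 0.\tag{2}$$

Let $Z_j$ be the set of unit vectors where $\Delta_j^0$ vanishes. Near $x\in Z_j$ this function is smooth, and its Hessian $H_{j,x}$ at $x$ is positive semidefinite. Define

$$F_j=\operatorname{span}\bigcup_{x\in Z_j}\ker H_{j,x}.$$

Since $\Delta_j^0$ vanishes along the ray through $x$, we have $x\in\ker H_{j,x}$. Hence $Z_j\subset F_j$. The first lemma shows that groups cannot share these spaces.

**Lemma 1.** *The spaces $F_j$ are mutually orthogonal, and $\dim F_j\ge d_j$. If $\dim F_j=d_j$, then $Z_j$ is the whole unit sphere of $F_j$, and $Q_j$ maps it onto $S^{d_j-1}$.*

*Proof.* Fix $l\ne j$, $x\in Z_j$ and $h\in\mathbb R^n$. By (2),

$$\|Q_l(x+th)\|^q\le \tfrac12t^2H_{j,x}[h,h]+o(t^2).$$

Thus the polynomial $t\mapsto Q_l(x+th)$ is $O(|t|^D)$ near $0$. It therefore equals its top term $t^DQ_l(h)$, and so

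$$\|Q_l(h)\|^q\le\tfrac12H_{j,x}[h,h]\qquad\text{for all }h.$$

If $e\in\ker H_{j,x}$, this shows that the polynomial $t\mapsto Q_l(h+te)$ is bounded, hence constant. So $Q_l$ is invariant under translations by $F_j$. For $a\in F_j$ and $b\in F_j^\perp$, we obtain

$$\Delta_l^0(a+b)=\|a\|^2+\Delta_l^0(b).$$

Both terms are nonnegative. Therefore $Z_l$ and the kernels of the Hessians along $Z_l$ lie in $F_j^\perp$. This proves orthogonality.

Now let $v\in S^{d_j-1}$. Apply exactness to the vector with $r^Dv$ in group $j$ and zeros elsewhere. This gives a unit vector $\theta_r$ with $\varphi_j^r(\theta_r)=v$. Taking a limit point as $r\to0$ shows that $Q_j(Z_j)=S^{d_j-1}$.

The locally Lipschitz map $Q_j$ thus sends the cone over $Z_j$ onto $\mathbb R^{d_j}$. This cone has positive $d_j$-dimensional Hausdorff measure, so $\dim F_j\ge d_j$. If equality holds, the polynomial $\|Q_j(\theta)\|^2-\|\theta\|^{2D}$ vanishes on a subset of $F_j$ of positive measure, hence on all of $F_j$. $\square$

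In particular,

$$n-d\ \ge\ \#\{j:\dim F_j>d_j\}.\tag{3}$$

If $d_j=\dim F_j=1$, the even map $Q_j$ would send a pair $\{x,-x\}$ onto $\{1,-1\}$, which is impossible. So (3) gives the lower bound for exact maps.

**Lemma 2.** *Let $q=1$. If none of the losses $L(V)=\frac12\|V-y\|^2$ gives a spurious local minimum, then $\varphi$ is exact.*

*Proof.* The unique local minimum $P(y)$ of $L_\Omega$ is given by group soft thresholding. The map $P$ is continuous and onto. The function $L_\varphi$ is coercive, so it has a global minimum $\theta_y$, and $\varphi(\theta_y)=P(y)$ by hypothesis. Consider the finite convex functions

$$y\mapsto\max_\theta\big[\langle y,\varphi(\theta)\rangle-\tfrac12\|\varphi(\theta)\|^2-\|\theta\|^2\big],\qquad y\mapsto\max_V\big[\langle y,V\rangle-\tfrac12\|V\|^2-\Omega(V)\big].$$

Both have $P(y)$ as a subgradient at every $y$. Integrating along segments shows that they differ by a constant, so $\|\theta_y\|^2=\Omega(P(y))+c$. The point $\theta_y$ has least norm in its fiber. Hence

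$$\min\{\|\theta\|^2:\varphi(\theta)=V\}=\Omega(V)+c\qquad\text{for every }V.$$

Minimizing both sides over $V$ gives $c=0$. $\square$

For the upper bound, we recall three properties of the gate.

- **(G1)** $\|G(u,W)\|\le u^2+\|W\|^2$, with equality exactly when $|u|=\|W\|$.
- **(G2)** The curve $(e^tu,e^{-t}W)$ keeps $G$ fixed, and its squared norm has derivative $2(u^2-\|W\|^2)$ at $t=0$. So local minima and stationary points are balanced.
- **(G3)** Every balanced point lies on one of the right inverses $v\mapsto\pm\big(\sqrt{\|v\|/2},\ v/\sqrt{2\|v\|}\big)$, extended by $0$ at $0$. These are continuous, take balanced values, and are smooth away from $0$.

The map $R$ satisfies $\|R(\theta)\|=\|\theta\|^2$. It is onto because it is homogeneous and $R(\cos t,\omega\sin t)=(\cos2t,\omega\sin2t)$ for unit $\omega$. Using $G$ on single weights and $R$ on all other groups therefore gives an exact map of the claimed redundancy.

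**Lemma 3.** *Let $g\in\{G,R\}$ and let $\ell$ be $C^2$. If $\theta$ is second-order stationary for $\ell\circ g+\|\cdot\|^2$, then $v=g(\theta)$ satisfies $0\in\nabla\ell(v)+\partial\|v\|$.*

*Proof.* At $\theta=0$, the Hessian condition reads $\|h\|^2+\langle\nabla\ell(0),g(h)\rangle\ge0$ for all $h$. Every unit vector equals $g(h)$ for some unit $h$, so $\|\nabla\ell(0)\|\le1$.

Let $\theta\neq0$. For $G$, the point is balanced by (G2), and composing with the smooth right inverse in (G3) gives the claim.

For $R$, the objective is $E\circ R$ with $E=\ell+\|\cdot\|$. If $x\ne0$, then $R'(x,y)$ is invertible, so $\nabla E(v)=0$. If $x=0$, write $\nabla E(v)=(p_1,p)$. Stationarity gives $p_1=0$ and $p\perp y$. The vector $h=(0,p)$ then lies in $\ker R'(\theta)$, and

$$\nabla^2(E\circ R)[h,h]=0,\qquad \nabla^2(E\circ R)[h,(1,0)]=2\|p\|^2 .$$

Positive semidefiniteness forces $p=0$. $\square$

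Apply Lemma 3 to each group with the others fixed. Every local minimum then maps to a stationary point of $L_\Omega$, which is a global minimum when $L$ is convex. Together with Lemma 2, this proves Theorem 1. $\square$

### A.2 Proof of Theorem 2

**Lower bound.** Let $\varphi$ be faithful and fix a group $j$. Write $\psi=\varphi_j$, $\psi^r=\varphi_j^r$, $\Delta^r=\Delta_j^r$, $\Delta=\Delta^1$ and $F=F_j$. Set

$$T=\{\theta\ne0:\Delta(\theta)=0\},\qquad T_r=\{\theta\in S^{n-1}:r\theta\in T\}.$$

By (2), all other groups of $\varphi$ vanish on $T$. By exactness, $T_r$ is nonempty for every $r>0$.

**Lemma 4.** *The map $\psi:T\to\mathbb R^{d_j}$ is open. Consequently, $\psi^r:T_r\to S^{d_j-1}$ is open for every $r>0$.*

*Proof.* Suppose that openness fails at $\theta_0\in T$, and put $v_0=\psi(\theta_0)$. Then there are a closed ball $B$ around $\theta_0$, not containing $0$, and points $v_\nu\to v_0$ outside the compact set $K=\psi(T\cap B)$.

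Choose a smooth bump function $\chi_\nu\ge0$ with $\chi_\nu(v_\nu)>0$ and support disjoint from $K$. The function $\Delta$ is positive on the compact set $B\cap\psi^{-1}(\operatorname{supp}\chi_\nu)$. We can therefore scale $\chi_\nu$ so that $\chi_\nu\circ\psi\le\Delta$ on $B$ and $\|\chi_\nu\|_{C^\nu}\le1$. The sum $\chi=\sum_{\nu\ge1}2^{-\nu}\chi_\nu$ is smooth, and $\chi(v_0)=0$.

Since $v_0\ne0$, there is a smooth loss, depending only on $V_j$, that equals $-\|V_j\|^q-\chi(V_j)$ near $v_0$. Near $\theta_0$ we have

$$L_\varphi=\Delta-\chi\circ\psi\ge0=L_\varphi(\theta_0).$$

On vectors supported in group $j$ near $v_0$, we have $L_\Omega=-\chi$. This is zero at $v_0$ and negative at $v_\nu$. So $\theta_0$ is a spurious local minimum, a contradiction.

For the last claim, $rT_r$ is the full preimage in $T$ of the sphere of radius $r^D$. The restriction of an open map to the full preimage of a set is open as a map into that set. $\square$

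**Lemma 5.** *Suppose $\dim F=d_j\ge2$, and let $S$ be the unit sphere of $F$. For small $r>0$, there is a smooth embedding $e_r:S\to S^{n-1}$ such that:*

1. *$T_r\subset e_r(S)$;*
2. *$f_r=(\psi^r/\|\psi^r\|)\circ e_r$ is smooth and homotopic to $Q_j|_S$;*
3. *$\nabla^2\Delta^r$ is positive definite on $F^\perp$ at every point of $e_r(S)$.*

*Proof.* By Lemma 1, $Z_j=S$. Parametrize a neighborhood of $S$ in $S^{n-1}$ by

$$\theta(x,y)=\sqrt{1-\|y\|^2}\,x+y,\qquad x\in S,\quad y\in F^\perp,\quad\|y\|<\varepsilon .$$

At $r=0$ and $y=0$, the function $y\mapsto\Delta^r(\theta(x,y))$ has zero gradient and Hessian $H_{j,x}|_{F^\perp}$. This Hessian is positive definite, because $\ker H_{j,x}\subset F$.

By compactness, for small $\varepsilon$ and $r$, three things hold throughout the neighborhood: $\psi^r\ne0$, the Hessian in $y$ is positive definite, and $\nabla^2\Delta^r$ is positive definite on $F^\perp$. For $r$ smaller still, the implicit function theorem gives a critical point $y_r(x)$, smooth in $(r,x)$, with $y_0=0$. It is the only critical point, by strict convexity in $y$.

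Put $e_r(x)=\theta(x,y_r(x))$. Claims 2 and 3 follow, with $r$ as the homotopy parameter. As $r\to0$, the sets $T_r$ accumulate only on $Z_j=S$, so they eventually lie in the neighborhood. Each point of $T_r$ minimizes $\Delta^r$, and so satisfies $y=y_r(x)$. This is claim 1. $\square$

The next lemma uses the following classical facts, for $k\ge2$. Here $\dim$ denotes topological dimension.

- **(a)** For a smooth map between $k$-manifolds, the image of the set where the rank is at most $k-2$ has zero $(k-1)$-dimensional Hausdorff measure (Federer, 1969, 3.4.3).
- **(b)** A compact metric space of zero $(k-1)$-dimensional Hausdorff measure has dimension at most $k-2$ (Hurewicz and Wallman, 1941, Ch. VII).
- **(c)** A subset of $S^k$ of dimension at most $k-2$ has a dense and connected complement (ibid., Ch. IV).
- **(d)** If a continuous map $f$ between compact metric spaces has finite fibers, its domain has dimension at most that of its image (ibid., Theorem VI 7).

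**Lemma 6.** *Let $k\ge2$ and let $f:S^k\to S^k$ be smooth. Suppose $C\subset S^k$ is closed and nonempty, and $f|_C:C\to S^k$ is open. Then $C=S^k$, all fibers of $f$ are finite, and $\deg f\neq0$.*

*Proof.* *Step 1: one variable.* Let $A$ be a nonempty relatively closed subset of an open interval $I$, and let $h:A\to\mathbb R$ be continuous and open. We claim that $A=I$ and that $h$ is strictly monotone. A continuous open function on an open interval has no local extrema, so it is strictly monotone. It therefore suffices to prove $A=I$.

Otherwise, some $t_0\in A$ is an endpoint of a component of $I\setminus A$. By symmetry, assume that this component lies to the left of $t_0$. If some $t_1\in I\setminus A$ lies to the right, then $A\cap[t_0,t_1]$ is nonempty, compact and open in $A$. Its image is compact and open in $\mathbb R$, which is impossible. So $A$ contains all of $I$ to the right of $t_0$, and $h$ is strictly monotone there. Then $t_0$ is a local extremum of $h$ on $A$, contradicting openness.

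*Step 2: points of rank at least $k-1$.* At such a point $x\in C$, choose coordinates on a box $U\times I$ around $x$, and in the target, in which $f(a,t)=(a,h(a,t))$. Let $A_a=\{t\in I:(a,t)\in C\}$.

The set $f(C\cap(U\times I))$ is open, so after shrinking $U$ every $A_a$ is nonempty. For open $J\subset I$, the set $h(a,A_a\cap J)$ is a slice of the open set $f(C\cap(U\times J))$. Hence $h(a,\cdot)$ is open on $A_a$. By Step 1, $U\times I\subset C$ and $f$ is injective there. So $x$ is interior to $C$, and $f$ is a local homeomorphism at $x$.

*Step 3: finite fibers.* Let $B$ be the compact set of points of $C$ where the rank is at most $k-2$. By (a)–(c), $\dim f(B)\le k-2$, and $Y=S^k\setminus f(B)$ is open, dense and connected. Also $f(C)=S^k$, since $f(C)$ is open and compact.

The map $C\cap f^{-1}(Y)\to Y$ is a proper local homeomorphism. It is therefore a covering with a finite number $N\ge1$ of sheets. If some value had $N+1$ preimages in $C$, then by openness so would every nearby value, including values in $Y$. So all fibers of $f|_C$ have at most $N$ points.

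*Step 4: the degree.* By (d), $\dim B\le k-2$. By (c), $S^k\setminus B$ is connected. The set $C\setminus B$ is nonempty and closed in $S^k\setminus B$, and it is open by Step 2. Hence $C=S^k$.

On the connected set $S^k\setminus B$, the map $f$ is a local homeomorphism, so its local degree is a constant $\pm1$. Summing over the preimages of a point of $Y$ gives $\deg f=\pm N$. $\square$

Now suppose that $d_j\ge3$ is odd and $\dim F_j=d_j$. By Lemmas 4 and 5, Lemma 6 applies to $f_r$ with $C=e_r^{-1}(T_r)$. It gives $\deg(Q_j|_S)\ne0$. But $Q_j(-x)=Q_j(x)$, and the antipodal map of $S$ has degree $(-1)^{d_j}=-1$. So $\deg(Q_j|_S)=0$, a contradiction.

The case $d_j=1$ was treated in Section A.1. Every odd group therefore has $\dim F_j>d_j$, and (3) proves the lower bound.

**Upper bound.** The following lemma contains what we need about (1).

**Lemma 7.** *The map $\Psi$ is open and onto, and $\|\Psi(\theta)\|=\|\theta\|^2$. Lemma 3 also holds for $g=\Psi$.*

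*Proof.* Write $z=x+iy$ and $\rho=\|\theta\|^2$. The numerator of (1) has squared norm

$$|z|^4-2\|w\|^2(x^2-y^2)+\|w\|^4+(4x^2+\rho^2)\|w\|^2=\rho^2(1+\|w\|^2).$$

So $\|\Psi\|=\rho$, and the objective in Lemma 3 is $E\circ\Psi$ with $E=\ell+\|\cdot\|$. Wherever $\Psi'$ is invertible, both openness and the stationarity claim are immediate. This covers the points with $w=0$ and $z\neq0$, where $\Psi'$ multiplies the two blocks by $2z$ and $2x+i\rho$.

On $\{w\neq0\}$, use the coordinates $(\rho,z,\omega)$, where $|z|^2<\rho$ and $\omega$ is the unit vector in the direction of $(2x+i\rho)w$. For target points $v=(a,b)\in\mathbb C\times\mathbb C^{s-1}$ with $b\ne0$, use the coordinates $(\|v\|,a,b/\|b\|)$. Since $z^2-\|w\|^2=2xz-\rho$, the map becomes

$$(\rho,z,\omega)\mapsto(\rho,a_\rho(z),\omega),\qquad a_\rho(z)=\lambda\,(2xz-\rho),\qquad\lambda=(1+\rho-|z|^2)^{-1/2}.$$

Using $\nabla_z\lambda=\lambda^3(x,y)$, we compute

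$$\det a_\rho'=8\lambda^2x^2+\lambda^4\big(4x^2|z|^2+2\rho(y^2-x^2)\big)=\lambda^4\big[(8+6\rho-4|z|^2)x^2+2\rho y^2\big].$$

This is positive for $z\ne0$. It remains to treat the points with $z=0$.

Suppose $z=0$ and $w\ne0$. With $\beta=\rho/(2+2\rho)\in(0,\frac12)$,

$$a_\rho(z)-a_\rho(0)=\frac{M(z)}{\sqrt{1+\rho}}+O(|z|^4),\qquad M(z)=(2-\beta)x^2-\beta y^2+2ixy .$$

For $z\neq0$, the segment from $M(z)$ to $z^2$ avoids $0$. So the image under $M$ of a circle centered at $0$ winds twice around $0$. Being homogeneous, $M$ is onto $\mathbb C$.

For every small $\delta$, the image under $a_\rho$ of the circle $|z|=\delta$ winds twice around $a_\rho(0)$. This winding number persists under small changes of $\rho$ and of the target point. Hence every nearby target point is attained with $|z|<\delta$, which proves openness.

At a second-order stationary point of this kind, the Hessian in $z$ gives $\langle\nabla_aE,M(z)\rangle\ge0$ for all $z$. Since $M$ is onto, $\nabla_aE=0$. Stationarity in $\rho$ and $\omega$ then gives $\nabla E=0$.

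Finally, consider $\theta=0$. We have shown that $\Psi$ maps the sphere of radius $r$ openly into the sphere of radius $r^2$. The image is open and compact, so it is the whole sphere. Thus $\Psi$ is onto, and it is open at $0$. In real coordinates $\Psi=R+O(\|\theta\|^3)$, so the first paragraph of the proof of Lemma 3 applies. $\square$

We now prove claim 1 of the theorem. The inequality $L_\Phi\ge L_\Omega\circ\Phi$ holds everywhere, with equality at balanced points. Together with the continuity of $\Phi$, this gives the "if" direction.

Conversely, a local minimum $\theta$ of $L_\Phi$ is balanced, by (G2) and Lemma 7. By (G3) and Lemma 7, the balanced points in any neighborhood of $\theta$ map onto a neighborhood of $\Phi(\theta)$. So $\Phi(\theta)$ is a local minimum of $L_\Omega$.

Claim 2 follows by applying Lemmas 3 and 7 to each group with the others fixed. $\square$

### A.3 Proof of Theorem 3

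**Upper bound.** Use $z\mapsto z^2$ on groups of size two and $G$ on all others. This map is polynomial, and it is faithful by the argument just given. Every stationary point $\theta$ is balanced. On the nonzero groups, there is a smooth local right inverse through $\theta$ with balanced values. Composing $L_\varphi$ with it gives the restriction of $L_\Omega$, so second-order stationarity is inherited.

**Lower bound.** By (3) and the case $d_j=1$, it suffices to exclude $\dim F_j=d_j\ge3$. Assume this equality for a faithful $\varphi$, and keep the notation of Section A.2. Lemma 6 gives $T_r=e_r(S)$ and shows that $f_r$ has finite fibers.

*The map is not saddle-preserving.* The preimages of a regular value of $Q_j|_S$ come in antipodal pairs, so $\deg f_r$ is even. If $f_r'$ were invertible everywhere, $f_r$ would be a covering of a simply connected sphere, and would have degree $\pm1$. So $f_r'$ is singular at some $x\in S$.

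Put $\theta_0=re_r(x)$, $v_0=\psi(\theta_0)$ and

$$K=\ker\nabla^2\Delta(\theta_0)=\ker\nabla^2\Delta^r(e_r(x)).$$

By Lemma 5, $K\cap F^\perp=\{0\}$, so $\dim K\le d_j$. The gradient of $\Delta^r$ vanishes on $e_r(S)$, so $K$ contains the tangent space of $e_r(S)$ at $e_r(x)$. Since $f_r=\psi^r\circ e_r$ is singular at $x$, the map $\psi'(\theta_0)$ kills a nonzero vector of $K$. Hence some unit vector $\xi\in\mathbb R^{d_j}$ is orthogonal to $\psi'(\theta_0)K$.

Take a smooth loss that, for $V_j$ near $v_0$, equals

$$-\|V_j\|^q-c\,\langle\xi,V_j-v_0\rangle^2 .$$

At $\theta_0$, the function $L_\varphi$ has zero gradient and Hessian

$$\nabla^2\Delta(\theta_0)-2c\,\eta\eta^\top,\qquad \eta=\psi'(\theta_0)^\top\xi\in K^\perp .$$

This is positive semidefinite for small $c>0$. But $L_\Omega$ has second derivative $-2c$ in the direction $\xi$ of the nonzero group $j$. So $\varphi$ is not saddle-preserving.

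*The map is not polynomial* (here $q=1$). A polynomial map with $\|\varphi(\theta)\|\le\|\theta\|^2$ is homogeneous quadratic. Then $\varphi=Q$ and $f_r=Q_j|_S$. For a unit vector $v$, the fiber over $v$ is the zero set in $S$ of the positive semidefinite quadratic form $\|\theta\|^2-\langle v,Q_j(\theta)\rangle$. It is therefore the unit sphere of a linear subspace. Being finite and nonempty, it is one antipodal pair.

So $Q_j$ induces a homeomorphism $\mathbb{RP}^{d_j-1}\to S^{d_j-1}$. For $d_j\ge3$, these spaces have different fundamental groups, a contradiction. $\square$

### A.4 Proof of Theorem 4

*$D$ is not an integer.* For an exact map, $\|\varphi_j(\theta)\|\le\|\theta\|^D$. Taylor's formula then gives $\varphi(\theta)=O(\|\theta\|^{\lceil D\rceil})$, so $\Omega_q(\varphi(\theta))=o(\|\theta\|^2)$ near $0$. There are thus no small nonzero balanced points. This contradicts exactness at small $V\ne0$.

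*$D$ is odd.* The map $\theta_j\mapsto\|\theta_j\|^{D-1}\theta_j$ is a polynomial homeomorphism. It is a diffeomorphism away from $0$, and every point is balanced. So it has all three properties. Negative redundancy is impossible, because a smooth map cannot send $\mathbb R^n$ onto $\mathbb R^d$ when $n<d$.

*$D$ is even.* The three lower bounds were proved above. For the upper bounds, replace each block $g\in\{G,R,\Psi\}$ in the earlier constructions by

$$g_D(\theta)=\|\theta\|^{D-2}g(\theta).$$

This map is smooth and satisfies $\|g_D(\theta)\|^q\le\|\theta\|^2$, with the same balanced points as $g$. On balanced points, $g_D$ is $g$ followed by $v\mapsto\|v\|^{(D-2)/2}v$. The latter is a homeomorphism, and a diffeomorphism away from $0$. So exactness, openness on balanced points, and the smooth local right inverses all carry over.

Only (G2) needs a replacement. For $(u,W)\neq0$, put $N(t)=e^{2t}u^2+e^{-2t}\|W\|^2$ and consider the curve

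$$\big(N(0)/N(t)\big)^{(D-2)/(2D)}\,(e^tu,\ e^{-t}W).$$

It keeps $G_D$ fixed and has squared norm $N(0)^{1-2/D}N(t)^{2/D}$. The derivative of this quantity at $t=0$ is nonzero unless $|u|=\|W\|$. So local minima and stationary points are again balanced, and the proofs of faithfulness and saddle preservation apply unchanged. $\square$
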